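# How Much Does a Crowd Help? Minimax Total Regret for Online Interference Mitigation under Bounded Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Marcastel, Belmega, Mertikopoulos and Fijalkow bounded the regret of a wireless device that uses exponential learning under a shared interference penalty, and observed numerically that regret falls faster in larger networks. We determine how large this effect can be. Suppose that at most $N$ devices are on-line at once during $T$ frames, that each stays for at least $L$ frames, that the penalty is piecewise linear, and that gains and noise vary arbitrarily within a fixed positive range. If $L$ exceeds a constant multiple of $\log(eN)$, a distributed policy that knows $N$ and $L$ and sees only local gradients keeps the sum of all devices' regrets at $O(\rho T/L)$. Here $\rho=N\log(eL/N^2)$ for $N\le\sqrt L$, and $\rho=\sqrt{L\log(eN^2/L)}$ otherwise. If the fading range is wide enough, this order is optimal, even among centralized and randomized policies. For exponential learning with its best common constant step-size, $\rho$ must be replaced by $N+\sqrt{NL}$, provided that $N$ is large and the penalty is steep enough. All constants depend on the number of subcarriers, the penalty and the range.**

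***Index Terms*—Interference mitigation, exponential learning, minimax regret, large networks, device churn**

## I. Introduction

Devices in a dense Internet of things (IoT) network must share a small interference budget while their channels change and their neighbors come and go. In [1], each device maximizes its Shannon rate minus a common penalty on excess interference. Exponential learning then gives it regret $O(\sqrt T)$ over a known horizon $T$, whatever the other devices do.

This guarantee does not improve with the number of devices. Yet when $N$ devices share a fixed interference budget, a typical device has cumulative throughput $O(T/N)$, which is smaller than the regret bound until $T$ is of order $N^2$. The simulations in [1, Fig. 3] suggest that more is true: regret vanished faster at higher loads. The authors attributed this to the aggregate interference becoming less random.

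The objective of this paper is to find the exact order of this crowd effect. Our results allow arrivals and departures, but are easiest to compare when the same $N$ devices stay for all $T$ frames. For channels in a fixed positive range, and under the further conditions of Theorems 1, 3 and 4, they read as follows.

| | Sum of all regrets | Sum is $o(T)$ when |
|---|---|---|
| Bound of [1, Theorem 1] | $O(N\sqrt T)$ | $T\gg N^2$ |
| Exponential learning, best constant step-size | $\Theta(N+\sqrt{NT})$ | $T\gg N$ |
| Best possible policy | $\Theta(N\log(eT/N^2))$ if $N\le\sqrt T$; $\Theta(\sqrt{T\log(eN^2/T)})$ if $N>\sqrt T$ | $T\gg\log N$ |

The effect therefore needs no statistical averaging. It arises because the penalty caps the total transmitted energy, and a device's regret can be made nearly proportional to its own energy.

The main obstacle to a lower bound is that regrets can be negative. Under mild fading, devices that simply take turns drive the sum of their regrets down linearly (Proposition 1). Single-device lower bounds thus cannot be added up. We construct channels on which every joint power allocation has nonnegative expected total regret, and on which that regret controls the error of an estimation problem.

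The closest works are as follows. Methods for curved losses [2], [3] give logarithmic regret per device when the interference is bounded, hence a total of $O(N\log T)$. The bounds we know for sums of regrets in games, such as [4], also grow at least linearly with the number of players. Changing populations are studied in [5], [6] with welfare as the objective, and [6] uses an approximate regret related to our energy-proportional bounds. In [7], the dependence of regret on the number of users is examined in a stochastic bandit model.

The change of regime at $N\approx\sqrt T$ is familiar from convex aggregation [8] and online regression on $\ell^1$-balls [9], and our final estimation step is of that classical kind. Those problems have one learner and one comparator of bounded norm. Here there are $N$ separate learners, each of which may deviate to full power. Our policies borrow an uneven prior from [10], continuous exponential weights and quadratic surrogates from [2], [3], and a treatment of constraints in the spirit of [11].

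## II. System Model and Problem Formulation

We use the model of [1] with $S$ subcarriers, a common threshold $I>0$, and the piecewise linear penalty of slope $\lambda>0$. Write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. All devices have the same power budget, normalized so that their feasible set is $\mathcal P=\{\mathbf p\in\mathbb R_+^S:|\mathbf p|\le1\}$.

Device $k$ is on-line during an interval $\mathcal T_k\subseteq\{1,\dots,T\}$ of length $T_k\ge L$, where $T\ge L$. At most $N$ devices are on-line in any frame, so the total number of devices satisfies $K\le NT/L$. For a fixed $\kappa\ge1$, the gains of on-line devices and the noise levels are arbitrary subject to

$$\kappa^{-1}\le g_{ks}(t)\le\kappa,\qquad 1\le\sigma_s^2(t)\le\kappa. \tag{1}$$

An *environment* is a choice of intervals, gains and noise levels.

Let $W_s(t)=\sum_kg_{ks}(t)p_{ks}(t)$ be the aggregate signal of the on-line devices, and put

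$$h_{st}(w)=\log(\sigma_s^2(t)+w)-\lambda[w-I]_+ .$$

The utility of device $k$ in [1] equals $\sum_sh_{st}(W_s(t))$ up to a term that does not depend on $\mathbf p_k$. Its regret is therefore

$$\mathrm{Reg}_k=\max_{\mathbf q\in\mathcal P}\sum_{t\in\mathcal T_k}\sum_{s=1}^S\Big[h_{st}\big(W_s(t)+g_{ks}(t)(q_s-p_{ks}(t))\big)-h_{st}(W_s(t))\Big]. \tag{2}$$

After each frame, the device observes the supergradient

$$v_{ks}(t)=g_{ks}(t)\,h'_{st}(W_s(t)),\qquad h_{st}'(w)=\frac1{\sigma_s^2(t)+w}-\lambda\mathbb 1\{w>I\}.$$

Its entries are bounded in absolute value by $V=\kappa(1+\lambda)$.

We study the *total regret*

$$\mathrm{TReg}=\sum\nolimits_k[\mathrm{Reg}_k]_+ .$$

The positive parts prevent one device's surplus from hiding another's loss. Our lower bounds hold even without them. The relevant rate is

$$\rho=\rho(N,L)=\begin{cases}N\log(eL/N^2)&\text{if }N^2\le L,\\ \sqrt{L\log(eN^2/L)}&\text{if }N^2>L.\end{cases} \tag{3}$$

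*Remark II.1.* Throughout, $c$, $C$ and $C_0$ are positive constants that depend only on $(S,\lambda,I,\kappa)$. The values of $c$ and $C$ may change from line to line. Our policies use the bounds $N$ and $L$, but not the current population, their departure times, or $T$.

## III. Exponential Learning in a Crowd

Consider the following recursion, started from $y_{ks}=-\ell$ when device $k$ arrives:

$$p_{ks}(t)=\frac{e^{y_{ks}(t)}}{1+\sum_{s'}e^{y_{ks'}(t)}},\qquad y_{ks}(t+1)=y_{ks}(t)+\delta\,(v_{ks}(t)+\epsilon). \tag{XL}$$

The constant step-size policy of [1] is the case $\ell=\epsilon=0$. Our first result gives its dependence on the load. All proofs are in the appendix.

**Theorem 1.** *Let all devices run* (XL) *with $\ell=\epsilon=0$ and a common step-size $\delta$.*

*(a) If $\delta=\frac{\lambda}{2\kappa V^2}\min\{1,\sqrt{N/L}\}$, then $\mathrm{TReg}\le C\frac TL(N+\sqrt{NL})$ in every environment.*

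*(b) Suppose that $\lambda>1/(1+I)$ and $N\ge4(e+S)I$. There is an environment with constant gains and noise in which, for every $\delta>0$,*

$$\sum_k\mathrm{Reg}_k\ge c\,\frac TL\Big(N\min\{L,1+\delta^{-1}\}+L\min\{1,\delta\}\Big)\ge\frac c2\,\frac TL\big(N+\sqrt{NL}\big). \tag{4}$$

Constant channels are thus as hard for this policy as adversarial ones. With the tuning $\delta\asymp L^{-1/2}$ of [1], the bound (4) is of order $NT/\sqrt L$, and the crowd brings no gain.

Two small changes remove almost all dependence on $N$: a low initial power, and a positive bias in the gradient. The low start makes the regret against silence small. The bias, accumulated over $L$ frames, repays the cost of that start against every other profile.

**Theorem 2.** *Let $L\ge C_0\log(eN)$. If all devices run* (XL) *with $\ell=\log(eN)$ and $\delta=\epsilon=\sqrt{\ell/L}$, then in every environment*

$$\mathrm{TReg}\le C\,T\sqrt{\log(eN)/L}. \tag{5}$$

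The proof bounds the linearized regrets. By concavity, as in [12], the right side of (5) therefore also bounds the loss in $\sum_{t,s}h_{st}(W_s(t))$, that is, in sum capacity minus penalty, against the best joint choice of fixed profiles.

The bound (5) has order $\rho T/L$ whenever $N\ge L^{2/3}$. To reach this order at all loads, we also use the curvature of the rate. Define the constants

$$W_0=\max\{I,2/\lambda\},\quad X_0=2S\kappa W_0+1,\quad \mu=\min\Big\{\frac\lambda{8\kappa},\frac1{2\kappa^4(X_0+2)^2}\Big\},\quad\eta=\frac\mu{16V^2}.$$

---

**Algorithm 1** Second-order exponential learning (one device).

**Parameters:** $\theta\leftarrow N$ if $N^2\le L$, and $\theta\leftarrow2\rho$ otherwise; $\epsilon\leftarrow2\theta/(\eta L)$.

**On arrival:** for each $s$, let $\pi_s$ be the measure on $[0,1]$ with a unit atom at $0$ and density $(\theta^2/N)e^{-\theta q}$.

**In each frame:**

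1. Set $x_s\leftarrow\int q\,d\pi_s\big/\int d\pi_s$ for each $s$.
2. Transmit with $\mathbf p=\mathbf x/\max\{1,|\mathbf x|\}$ and observe $\mathbf v$.
3. Set $z_s\leftarrow v_s-2V\,\mathbb 1\{|\mathbf x|>1\}$.
4. Multiply $\pi_s(dq)$ by $\exp\big(\eta[(z_s+\epsilon)(q-x_s)-\mu(q-x_s)^2]\big)$.

---

After any update, $\pi_s$ is an atom plus a truncated Gaussian, so a device stores $O(S)$ numbers. Let $E_k=\sum_{t\in\mathcal T_k}|\mathbf p_k(t)|$ denote the energy that device $k$ spends.

**Theorem 3.** *Let $L\ge C_0\log(eN)$, and let all devices run Algorithm 1. In every environment, the total transmit power on each subcarrier is at most $X_0$ in each frame, and every device satisfies*

$$\mathrm{Reg}_k\le C\rho\,\Big(\frac1N+\frac{E_k}L\Big). \tag{6}$$

*Consequently, $\mathrm{TReg}\le C\rho\,T/L$.*

## IV. Limits of the Crowd Effect

We now allow a *general policy*. This is a possibly randomized central controller that knows all arrival and departure times in advance, and sees all gains and noise levels after each frame.

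Such a controller can make regrets negative without learning anything.

**Proposition 1.** *Suppose that $\lambda>1/(1+I)$ and $2SI\le1$. There is $\kappa_1>1$ such that the following holds for $\kappa\le\kappa_1$. Let $N\ge2$ devices stay on-line for all $T\ge2$ frames and transmit one at a time in cyclic order, with power $\kappa I$ on each subcarrier. Then $\mathrm{Reg}_k\le0$ for every $k$, and $\sum_k\mathrm{Reg}_k\le-cT$.*

A lower bound for fully loaded networks must therefore assume enough variation in the channels. With that assumption, Theorem 3 cannot be improved.

**Theorem 4.** *There is $\kappa_0=\kappa_0(S,\lambda,I)$ such that the following holds for $\kappa\ge\kappa_0$ and $T\ge L\ge\log(eN)$. For every general policy, there is an environment, fixed in advance, in which*

$$\mathbb E\sum\nolimits_k\mathrm{Reg}_k\ge c\,\rho\,T/L. \tag{7}$$

*Hence, for $\kappa\ge\kappa_0$ and $L\ge C_0\log(eN)$, the minimax total regret is $\Theta(\rho T/L)$.*

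In the proof, devices arrive in cohorts of $N$. Given a hidden parameter, a cohort's channels are independent and identically distributed over time. Each gain contains an individual fading factor whose variance exceeds its squared mean. This makes concentrated power costly enough to cancel the surplus from taking turns.

## V. Conclusions

For bounded channels with a wide enough fading range, and sessions of at least logarithmic length, the minimax total regret has order $\rho(N,L)T/L$. Beyond $\sqrt L$ simultaneous devices it grows only as the square root of a logarithm of the load. The gradient feedback of [1] suffices to attain this order, and central control improves it by at most a constant factor.

The optimality statement concerns the sum over devices and not the worst device. We have not optimized the constants, and $\kappa_0$ is large. Theorem 1 covers constant step-sizes, so it does not analyze the decreasing schedule simulated in [1].

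## Appendix

### A. Upper bounds for (XL)

*Proof of Theorems 1(a) and 2:* In both cases $\epsilon=\ell/(\delta L)$. For $C_0$ large enough, both cases also satisfy

$$\delta(V+\epsilon)\le1,\qquad\beta:=\epsilon+\delta(V+\epsilon)^2\le\lambda/(2\kappa).$$

Let $\Psi(\mathbf y)=\log(1+\sum_se^{y_s})$. Then $\Psi(\mathbf y)\ge\langle\mathbf q,\mathbf y\rangle$ for $\mathbf q\in\mathcal P$, and the initial value of $\Psi$ is at most $Se^{-\ell}$. If $\mathbf p=\nabla\Psi(\mathbf y)$ and $\max_s|\xi_s|\le1$, then

$$\Psi(\mathbf y+\boldsymbol\xi)-\Psi(\mathbf y)=\log\Big(1+\sum_sp_s(e^{\xi_s}-1)\Big)\le\sum_sp_s(\xi_s+\xi_s^2).$$

Summing over $\mathcal T_k$ with $\xi_s=\delta(v_{ks}+\epsilon)$ gives, for all $\mathbf q\in\mathcal P$,

$$\sum_{t\in\mathcal T_k}\langle\mathbf v_k,\mathbf q-\mathbf p_k\rangle\le\Big(\frac\ell\delta-\epsilon T_k\Big)|\mathbf q|+\frac{Se^{-\ell}}\delta+\beta E_k\le\frac{Se^{-\ell}}\delta+\beta E_k. \tag{A.1}$$

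Put $B=KSe^{-\ell}/\delta$ and $E=\sum_kE_k$. By concavity, $\mathrm{TReg}\le B+\beta E$.

To bound $E$, note that in every frame

$$-\sum_kv_{ks}p_{ks}=-W_sh_{st}'(W_s)\ge\lambda W_s-\lambda I-1\ge\frac\lambda\kappa\sum_kp_{ks}-\lambda I-1 .$$

Summing (A.1) over $k$ with $\mathbf q=0$ thus yields $(\lambda/\kappa)E-S(1+\lambda I)T\le B+\beta E$. Since $\beta\le\lambda/(2\kappa)$, we get $\beta E\le B+C\beta T$. Therefore

$$\mathrm{TReg}\le\frac{2SNTe^{-\ell}}{\delta L}+C\beta T .$$

Substituting the two choices of parameters proves both claims. ∎

### B. Two examples

*Proof of Theorem 1(b):* Set all gains and noise levels to $1$, and write $h$ for $h_{st}$. Use $\lfloor T/L\rfloor$ successive cohorts of $N$ devices, each lasting $L$ frames, and leave any remaining frames empty.

Within a cohort, all scores equal one number $y(t)$, with $y(1)=0$. Every subcarrier carries $W=Ne^y/(1+Se^y)$. The function $h$ is maximized at $I$, and

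$$c_1:=\min\Big\{\frac1{1+I},\ \lambda-\frac1{1+I}\Big\}\le|h'|\le1+\lambda .$$

The feasible deviation $q_s=I/N$ changes $W$ to $W+(I-W)/N$. By concavity, the cohort's regrets sum to at least

$$\sum_t\big[h(I)-h(W(t))\big]\ge c_1\sum_t|W(t)-I|. \tag{A.2}$$

For $t\le1+1/(\delta(1+\lambda))$ we have $y(t)\ge-1$, so $W(t)-I\ge N/(2(e+S))$. Hence (A.2) is at least $cN\min\{L,1+\delta^{-1}\}$.

Next, $dW/dy=W(1-SW/N)\ge I/4$ when $W\in[I/2,2I]$. In any two consecutive frames, either one has $|W-I|\ge I/2$, or the two values of $W$ differ by at least $c_1\delta I/4$. Hence (A.2) is also at least $c\lfloor L/2\rfloor\min\{1,\delta\}$.

Averaging the two bounds gives the first inequality in (4); when $L=1$, the first bound alone suffices. The expression in parentheses in (4) is at least $N$. By the AM–GM inequality it is also at least $\sqrt{NL}$, which gives the second inequality. ∎

*Proof of Proposition 1:* Let $c_2=\min\{1/(2+I),\lambda-1/(1+I)\}$. Choose $\kappa_1\in(1,2]$ with $\lambda(\kappa_1^2-1)\le c_2/16$. In every frame, $I\le W_s\le\kappa^2I$.

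Consider a deviation to power $q$ on one subcarrier. In each of the device's own frames, it gains at most $\lambda(\kappa^2-1)I-c_2[I-2q]_+$. In each other frame, it gains at most $-c_2q/2$, and those frames are at least half as numerous. Since $[I-2q]_++q/4\ge I/8$, the total gain is at most $-c_2I/16$ times the number of the device's own frames. ∎

### C. Analysis of Algorithm 1

*Proof of Theorem 3:* Put $\tau=\theta/L=\eta\epsilon/2$. Since $\tau\le\sqrt{8/C_0}$, we may choose $C_0$ so that $\tau\le1/2$ and $\epsilon\le\lambda/(4\kappa)$. Then $|z_s+\epsilon|\le4V$. We also have $\mu\le V/8$, $4V\eta\le1/32$ and $\eta\mu\le1/2$.

*Step 1: the total power is bounded.* A device starts with $x_s\le1/N$. The exponent in line 4 varies by less than $\log2$ over $[0,1]$, so an update at most doubles $x_s$.

If $W_s>W_0$, then $z_s\le-\lambda/(2\kappa)$, and so $z_s+\epsilon+2\mu\le0$. The multiplier in line 4 is then nonincreasing in $q$, and $x_s$ does not increase. If instead $W_s\le W_0$, then $\sum_kx_{ks}\le S\kappa W_0$, because $p_{ks}\ge x_{ks}/S$.

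Fix $t$, and let $t'<t$ be the last frame with $W_s(t')\le W_0$, or $t'=0$ if there is none. A device on-line at $t$ either was on-line at $t'$ and has $x_{ks}(t)\le2x_{ks}(t')$, or arrived later and has $x_{ks}(t)\le1/N$. Thus

$$\sum_kp_{ks}(t)\le\sum_kx_{ks}(t)\le2S\kappa W_0+1=X_0 .$$

*Step 2: reduction to one subcarrier.* By Step 1, every argument $w$ of $h_{st}$ in (2) satisfies $\sigma_s^2+w\le\kappa(X_0+2)$. By strong concavity on this range, deviating to $\mathbf q\in\mathcal P$ gains at most $\langle\mathbf v,\mathbf q-\mathbf p\rangle-\mu\|\mathbf q-\mathbf p\|^2$ in one frame.

If $|\mathbf x|>1$, then $|\mathbf x-\mathbf p|=|\mathbf x|-1$, and

$$\langle\mathbf z,\mathbf q-\mathbf x\rangle-\langle\mathbf v,\mathbf q-\mathbf p\rangle\ge V(|\mathbf x|-1),\qquad\|\mathbf q-\mathbf x\|^2-\|\mathbf q-\mathbf p\|^2\le2(|\mathbf x|-1).$$

If $|\mathbf x|\le1$, then $\mathbf x=\mathbf p$ and $\mathbf z=\mathbf v$. As $2\mu\le V$, it follows that

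$$\mathrm{Reg}_k\le\sum_s\max_{q\in[0,1]}F_s(q),\qquad F_s(q)=\sum_{t\in\mathcal T_k}\big[z_s(t)(q-x_s(t))-\mu(q-x_s(t))^2\big]. \tag{A.3}$$

*Step 3: a potential bound.* Fix $s$ and drop it from the notation. Let $n=T_k$ and $Y=\sum_{t\in\mathcal T_k}x(t)$.

With $\xi=\eta(z+\epsilon)(q-x)$, we have $|\xi|\le1/2$ and $\xi^2\le\eta\mu(q-x)^2$. The multiplier in line 4 is therefore at most $e^{\xi-\xi^2}\le1+\xi$. Since $\int\xi\,d\pi=0$, the mass of $\pi$ never increases. Using $\eta\epsilon n-\theta\ge\tau n$, we obtain

$$e^{\eta F(0)}+\frac{\theta^2}N\int_0^1e^{\eta F(q)+\tau nq}\,dq\le\Big(1+\frac\theta N\Big)e^{\eta\epsilon Y}. \tag{A.4}$$

Let $q^*$ maximize $F$ on $[0,1]$. If $q^*>0$, we claim that

$$\eta F(q)+\tau nq\ge\eta F(q^*)+n\tau^2/4$$

on a subinterval of $[0,1]$ of length $\tau/2$. There are two cases.

- If $q^*\le1/2$, then $F(q^*+u)=F(q^*)-\mu nu^2$. For $u\in[\tau/2,\tau]$ we have $\tau u-\eta\mu u^2\ge\tau^2/4$.
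- If $q^*>1/2$, take $q\in[q^*-\tau/2,q^*]$. Then $q\ge1/4$ and $\eta|F'|\le n/32$, and we have $\tau/4-\tau/64\ge\tau^2/4$.

Use the first term of (A.4) if $q^*=0$, and the integral otherwise. Since $n\ge L$, in both cases

$$\eta\big(F(q^*)-\epsilon Y\big)\le\frac\theta N+\Big[\log\frac{2NL}{\theta^3}-\frac{\theta^2}{4L}\Big]_+ . \tag{A.5}$$

If $N^2\le L$, the right side is at most $1+\log(2L/N^2)\le2\rho/N$. If $N^2>L$, then $\theta\ge2\sqrt L$ and $\theta^2/(4L)=\log(eN^2/L)$. The bracket then vanishes, and the right side equals $2\rho/N$.

Finally, $\epsilon\le4\rho/(\eta L)$ and $|\mathbf x|\le S|\mathbf p|$, so (A.3) and (A.5) give (6). The bound on $\mathrm{TReg}$ follows from $K\le NT/L$ and $\sum_kE_k\le SX_0T$. ∎

### D. The general lower bound

Set all noise levels to $1$, so that $h(w)=\log(1+w)-\lambda[w-I]_+$. The hidden parameter lies in the convex set

$$\mathcal U=\{\mathbf u\in\mathbb R^N_+:1/2\le|\mathbf u|\le1\}.$$

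Let $\zeta_1,\dots,\zeta_N$ be independent, each equal to $21$ with probability $1/20$ and to $1$ otherwise. Their mean is $2$, their variance is $19$, and their second moment is $23$. Put $Z=\langle\boldsymbol\zeta,\mathbf u\rangle\in[1/2,21]$.

For a small constant $a$ and a large constant $b$, define a common fading factor $\phi\in\{a,b\}$ by

$$\mathbb P(\phi=b\mid\boldsymbol\zeta)=f(Z),\qquad f(Z)=\frac{ah'(aZ)}{ah'(aZ)-bh'(bZ)}. \tag{A.6}$$

If $21a<I$ and $b>2W_0$, then $f$ is smooth on $[1/2,21]$ with values in $(0,1)$. By construction, $w\mapsto\mathbb E[h(\phi w)\mid\boldsymbol\zeta]$ has zero derivative at $w=Z$.

**Lemma 1.** *There are constants $a$ and $b$, depending only on $(\lambda,I)$, with the following property. For all $N$, all $\mathbf u\in\mathcal U$ and all $\mathbf x\in\mathbb R_+^N$, with $X=\langle\boldsymbol\zeta,\mathbf x\rangle$ and $\mathbf d=\mathbf u-\mathbf x$,*

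$$\mathbb E\sum_{k=1}^N\big[h(\phi(X+\zeta_kd_k))-h(\phi X)\big]\ge2a^2\min\{1,\|\mathbf d\|^2\}. \tag{A.7}$$

*Proof:* Let $\gamma=\min\{I,1/10\}/42$ and $\gamma'=1-\gamma^{-1}\log(1+\gamma)>0$. Fix $a\le\gamma$ so small that, with $Q=\gamma/a$,

$$21a\le\gamma'/4,\qquad\gamma'Q/2\ge21(\lambda+2)+1 .$$

We then let $b$ grow. Every $o(1)$ below refers to $b\to\infty$ and is uniform in $N$, $\mathbf u$, $\mathbf x$ and $\boldsymbol\zeta$.

For a function $G$, write $\Delta[G]=\sum_k[G(X+\zeta_kd_k)-G(X)]$, which is linear in $G$. If $G$ is concave and nondecreasing with $G(0)=0$, then

$$\Delta[G]\ge-\sum_k\big[G(X)-G(X-\zeta_kx_k)\big]\ge-G(X). \tag{A.8}$$

Indeed, for $X>0$ the $k$-th bracket is at most $(\zeta_kx_k/X)G(X)$, and the case $X=0$ is immediate.

Define $A(w)=h(aw)/a$ and $r(w)=\log(1+w)+\lambda\min\{w,I\}$, so that $h(w)=r(w)-\lambda w$. With $f=f(Z)$ and $\omega=f\lambda b/a$, let

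$$H(w):=a^{-1}\,\mathbb E[h(\phi w)\mid\boldsymbol\zeta]=(1-f)A(w)-\omega w+(f/a)\,r(bw).$$

The left side of (A.7) equals $a\,\mathbb E\Delta[H]$. By (A.6), $f=O(1/b)$ and $\omega=A'(Z)+o(1)$.

*Case 1: $|\mathbf x|\le Q$.* The points $X$, $Z$ and $X+\zeta_kd_k$ all lie in $[0,42Q]$. On this interval, $A(w)=a^{-1}\log(1+aw)$ and $0.8a\le-A''\le a$. Split $H=H_0+R$, where

$$H_0(w)=A(w)-A'(Z)w,\qquad R(w)=-fA(w)+(A'(Z)-\omega)w+(f/a)\,r(bw).$$

Both $H_0$ and $R$ have zero derivative at $Z$. Since $Z-X=\langle\boldsymbol\zeta,\mathbf d\rangle$, Taylor's theorem gives

$$\Delta[H_0]\ge H_0'(X)\langle\boldsymbol\zeta,\mathbf d\rangle-\frac a2\sum_k\zeta_k^2d_k^2\ge0.8a\langle\boldsymbol\zeta,\mathbf d\rangle^2-\frac a2\sum_k\zeta_k^2d_k^2 .$$

Let $D=\|\mathbf d\|^2+(\sum_kd_k)^2$. We have $\mathbb E\langle\boldsymbol\zeta,\mathbf d\rangle^2=19\|\mathbf d\|^2+4(\sum_kd_k)^2$, and hence

$$\mathbb E\Delta[H_0]\ge a\Big(3.7\|\mathbf d\|^2+3.2\big(\textstyle\sum_kd_k\big)^2\Big)\ge3aD .$$

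We next show that $\mathbb E\Delta[R]\ge-o(1)D$.

Suppose first that $D\le1/64$. Then $|\mathbf x|\ge3/8$ and $|d_k|\le1/8$. Because all $\zeta_j\ge1$, the points $X$, $Z$ and $X+\zeta_kd_k$ lie in $[1/4,42Q]$. For $b>4I$, the function $R$ is smooth there, with $|R''|\le f\cdot(a+16/a)=o(1)$. The same Taylor expansion gives

$$|\Delta[R]|\le o(1)\Big(\langle\boldsymbol\zeta,\mathbf d\rangle^2+\sum_k\zeta_k^2d_k^2\Big),$$

and the expectation of the right side is $o(1)D$.

Suppose instead that $D>1/64$. The first two terms of $R$ are $o(1)$-Lipschitz, and $\sum_k\zeta_k|d_k|\le42Q$. By (A.8), the third term contributes at least $-(f/a)\,r(42Qb)=-O(b^{-1}\log b)$. So $\Delta[R]\ge-o(1)\ge-o(1)D$.

For large $b$, we conclude that $\mathbb E\Delta[H]\ge2aD$, which proves (A.7) in this case.

*Case 2: $|\mathbf x|>Q$.* Now $X>Q$. The penalty part of $A$ is nonincreasing and $\lambda$-Lipschitz, and $d_k\le u_k$, so it contributes at least $-\lambda Z$ to $\Delta[A]$. Applying (A.8) to the logarithmic part of $A$ and to $r(b\,\cdot)$ gives

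$$\Delta[H]\ge\omega(X-Z)-\lambda Z-a^{-1}\log(1+aX)-(f/a)\,r(bX).$$

By concavity, $a^{-1}\log(1+aX)\le(1-\gamma')X$, and $(f/a)\,r(bX)\le(f/a)\,r(bQ)X/Q=o(1)X$. Also $1-21a-o(1)\le\omega\le2$. For large $b$, therefore,

$$\Delta[H]\ge\gamma'X/2-21(\lambda+2)\ge1\ge2a .$$

This proves (A.7). ∎

We will use two standard inequalities.

- *Van Trees [13].* Let a scalar parameter have a $C^1$ prior density on a compact interval, vanishing at the endpoints, with Fisher information $J_0$. Given $n$ independent samples from a smooth model with Fisher information at most $J$, every estimator has mean squared error at least $1/(nJ+J_0)$.
- *Fano [14].* For $n\ge2$ equiprobable hypotheses with pairwise Kullback–Leibler divergences at most $D_0$, every test errs with probability at least $1-(D_0+\log2)/\log n$.

*Proof of Theorem 4:* Use $\lfloor T/L\rfloor$ successive cohorts of $N$ devices, each lasting $L$ frames. Each cohort has an independent parameter $\mathbf u\in\mathcal U$, drawn from a prior specified below. In each frame, draw $(\boldsymbol\zeta,\phi)$ afresh and set $g_{ks}=S\phi\zeta_k$ for all $s$. This satisfies (1) for

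$$\kappa\ge\kappa_0:=\max\{1/(Sa),\,21Sb\}.$$

The environment is independent of the policy's randomness. It therefore suffices to show that each cohort has an expected sum of regrets of at least $c\rho$.

Compare device $k$ with the feasible profile $q_s=u_k/S$. Conditionally on $\mathbf u$, the past and the policy's randomness, apply Lemma 1 on each subcarrier with $x_k=Sp_{ks}(t)$. All the resulting terms are nonnegative, and we keep only subcarrier $1$.

Let $\hat{\mathbf u}(t)$ be the Euclidean projection of $(Sp_{k1}(t))_k$ onto $\mathcal U$. The projection does not increase the distance to $\mathbf u$, and $\mathcal U$ has squared diameter at most $2$. Hence

$$\mathbb E\sum_{k=1}^N\mathrm{Reg}_k\ge a^2\sum_{t=1}^L\mathbb E\|\hat{\mathbf u}(t)-\mathbf u\|^2. \tag{A.9}$$

The estimator $\hat{\mathbf u}(t)$ depends on $t-1$ samples of $(\boldsymbol\zeta,\phi)$ and on independent randomness. The law of $\boldsymbol\zeta$ does not depend on $\mathbf u$, and $f$ is smooth and bounded away from $0$ and $1$. So there is a constant $J=J(\lambda,I)$ with two properties. One sample has Fisher information at most $J$ about each $u_k$. The divergence between its laws under $\mathbf u$ and $\mathbf u'$ is at most $J|\mathbf u-\mathbf u'|^2$.

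Let $M\ge1$ be a large constant, to be chosen in terms of $J$.

*Small crowds: $N^2\le ML$.* Draw the $u_k$ independently from the squared-cosine density on $[1/(2N),1/N]$, for which $J_0=16\pi^2N^2$. Apply van Trees to each coordinate, conditionally on the others. The sum on the right of (A.9) is then at least

$$\sum_{t=1}^L\frac N{J(t-1)+16\pi^2N^2}\ge cN\log\Big(1+\frac L{N^2}\Big).$$

For $N^2\le ML$, this is at least a constant multiple of $\rho$.

*Large crowds: $N^2>ML$.* Put

$$\Lambda=\log(eN^2/L),\qquad m=\big\lceil8\sqrt{JL/\Lambda}\,\big\rceil,\qquad n=\lfloor N/m\rfloor .$$

Since $1\le\Lambda\le2L$, we have $m\le(8\sqrt J+2)\sqrt{L/\Lambda}$. For $M$ large enough, it follows that $n\ge16$ and $\log n\ge\Lambda/4$.

Form $m$ disjoint groups of $n$ devices. Independently in each group, choose one device uniformly and give it $u_k=1/m$. Set all other coordinates to zero.

Fix a group and condition on the choices in the other groups. For up to $L$ samples, its $n$ hypotheses have pairwise divergences at most

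$$4JL/m^2\le\Lambda/16\le\tfrac14\log n .$$

By Fano's inequality, the largest coordinate of $\hat{\mathbf u}(t)$ in the group identifies the wrong device with probability at least $1/2$. When it does, the squared error within the group is at least $1/(2m^2)$. Summing over groups gives $\mathbb E\|\hat{\mathbf u}(t)-\mathbf u\|^2\ge1/(4m)$.

The sum on the right of (A.9) is therefore at least $L/(4m)\ge c\sqrt{L\Lambda}=c\rho$, which proves (7). ∎
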